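# How Fast can Optimally Trained Transformers Learn Noisy non-Markovian Data? Exact Scaling Laws and a Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akman, Feldman Starosta, Saldi and Yüksel bound the prediction error of an optimally trained Transformer on a noisily observed source. Their model size and sample size grow at least like $R^M$, for vocabulary size $R$ and context length $M$. We determine how far this can be improved. For every positive observation channel, the worst-case cost of learning the $M$-window predictor is $e^{MC+o(M)}$, in samples and in model size, where $C$ is the Shannon capacity. For the binary symmetric channel we obtain exact scaling laws. Over the stationary ergodic sources whose entropy gap is $O(e^{-aM})$, the minimax loss is $K^{-a/(a+r(a))+o(1)}$ with $K$ tokens and $B^{-a/r(a)+o(1)}$ with description length $B$. The function $r$ is explicit and rises from $C$ to $\log 2$. The lookup-table rate is optimal exactly when $a\ge\log(1/\eta)$, where $\eta$ is the correlation of the channel. Optimally trained Transformers attain these rates, and the lower bounds hold for every algorithm.

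## 1. Introduction

A longer context improves the best possible prediction, but how much data does it take to use that context?

Akman et al. (2026, §5.2) split the error of a trained Transformer into memory, quantization, sample and architecture terms. Their Transformer stores one prediction for each of the $R^M$ windows, and their sample term is of order at least $\sqrt{R^M/\tilde K}$ for $\tilde K$ training windows. If the squared memory error is $e^{-aM}$, the best choice of $M$ gives a squared error bound no better than $\tilde K^{-a/(a+\log R)}$.

Their tokens come from a latent source through a memoryless channel, and this restricts the tables that can occur. We show that the window law is always close to a mixture of few noisy latent words, and that a Transformer can store these words in place of the table. We then construct sources on which nothing better is possible.

### 1.1 Related Works

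**Prediction from a finite window.** Sharan et al. (2018) show that short windows suffice on average, and give conditional sample lower bounds for efficient learners. Han, Jiang and Wu (2024) find minimax rates for hidden Markov models with a given number of states. Our class has no bound on the number of states, and our lower bounds are unconditional. Hu, Liu and Fu (2026) replace the number of contexts by their occupancy, with lower bounds for unstructured tables. Cagnetta et al. (2026) predict empirical scaling exponents from the decay of entropies and correlations.

**Channel resolvability.** Han and Verdú (1993) prove that about $e^{nC}$ input words approximate every output law. Proposition 2.3 is a version of their theorem. Hayashi (2006), Bastani Parizi, Telatar and Merhav (2017), and Yagli and Cuff (2019) give error exponents for random codes. The first two regimes of our function $r$ agree with the relative-entropy random coding exponent for the uniform input. We need bounds for all inputs, and in the remaining regimes we need more than random sampling provides. Romanov, Bendory and Ordentlich (2022) relate capacity to a different learning problem, the recovery of the centers of a Gaussian mixture.

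### 1.2 Contributions

1. For every positive channel, we characterize the budgets for which the window predictor can be learned with vanishing error (Theorem 5.1). Four layers suffice.
2. For the binary symmetric channel, we find the exact data and model-size exponents under geometric memory (Theorem 5.2). We also find the exact sample exponent at every exponential accuracy for a given context length (Corollary 5.3).

To our knowledge these results are new. The main construction is a stationary source that hides exponentially many parameters while its entropy gap decays geometrically at every lag. We do not address the running time of training.

## 2. Sufficiency of Few Latent Words in Prediction

A *source* is a stationary ergodic process $(Z_t)_{t\in\mathbb Z}$ on a finite set $S$. Tokens $Y_t\sim W(\cdot\mid Z_t)$ are conditionally independent and lie in a vocabulary $\Lambda$ of size $R$. We assume that $W\ge w_{\min}>0$ and that the rows of $W$ are not all equal. Let $C$ be the capacity of $W$ and $\nu$ its optimal output law, and put
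$$b=\max_{v,z,z'}\log\frac{W(v\mid z)}{W(v\mid z')}.$$
Logarithms are natural. In Akman et al. (2026), $W$ is the observation channel followed by the quantizer. Under their assumptions, $b$ and $C$ stay bounded as the quantizer is refined.

**Definition 2.1.** Let $P^M$ and $P^\infty$ be the conditional laws of the next token given the last $M$ tokens and given the whole past. The *entropy gap* is $\Delta_M=\mathbb E D_{\rm KL}(P^\infty\|P^M)$. For a predictor $h:\Lambda^M\to\mathcal P(\Lambda)$, put
$$\mathcal L_M(h)=\mathbb E\|P^M-h\|_{\rm TV}^2,\qquad \mathcal L(h)=\mathbb E\|P^\infty-h\|_{\rm TV}^2 .$$
Given the source, the test sequence is independent of the training data.

Pinsker's inequality gives
$$\mathcal L(h)\le2\mathcal L_M(h)+\Delta_M. \tag{1}$$

**Definition 2.2.** Write $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Let $L(n,\varepsilon)$ be the least $L$ such that, for every $\pi\in\mathcal P(S^n)$, some $\hat\pi\in\mathcal P(S^n)$ with at most $L$ atoms satisfies $\mathsf H^2(\pi W^n,\hat\pi W^n)\le8\varepsilon$.

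### 2.1 The case of a general channel

**Proposition 2.3.** For $0<\varepsilon<1$,
$$L(n,\varepsilon)\le\Big\lceil\varepsilon^{-2}\exp\big(nC+b\sqrt{2n\log(1/\varepsilon)}\big)\Big\rceil .$$

### 2.2 The case of the binary symmetric channel

Let $S=\Lambda=\{\pm1\}$ and $W(y\mid z)=(1+\eta yz)/2$, with $0<\eta<1$. Put $\kappa=\eta^2$ and
$$\Phi(\lambda)=\log\frac{(1+\eta)^{1+\lambda}+(1-\eta)^{1+\lambda}}2,\qquad
\Gamma(\tau)=\begin{cases}\log(1+\kappa^\tau),&0\le\tau\le1,\\ \tau\,\Phi(1/\tau),&\tau\ge1.\end{cases}$$
For $\tau\ge1$, $\Gamma(\tau)$ is the Rényi capacity of order $1+1/\tau$.

**Proposition 2.4.** For all $\tau\ge0$ and $0<\varepsilon<1$, we have $L(n,\varepsilon)\le7\varepsilon^{-\tau}e^{n\Gamma(\tau)}$.

The best exponent this gives at accuracy $e^{-an}$ is
$$r(a):=\inf_{\tau\ge0}\{\Gamma(\tau)+\tau a\},\qquad a>0 .$$

**Lemma 2.5.** Let $a_1=\Phi'(1)-\Phi(1)$, $a_2=\frac{\kappa}{1+\kappa}\log\frac1\kappa$ and $a_3=\log\frac1\eta$. Then $0<a_1<a_2<a_3$, the function $r$ is continuous, and
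$$r(a)=\begin{cases}
\Phi'(\lambda),\ \text{ where }\lambda\in(0,1]\text{ solves }\lambda\Phi'(\lambda)-\Phi(\lambda)=a,&0<a\le a_1,\\
\log(1+\kappa)+a,&a_1\le a\le a_2,\\
H_2\big(a/\log(1/\kappa)\big),&a_2\le a\le a_3,\\
\log2,&a\ge a_3.
\end{cases}$$
Here $H_2$ is the binary entropy. In particular, $r(0+)=C$.

## 3. Construction of a Compact Transformer

We use the model of Akman et al. (2026, §3). A layer maps the state $x^i$ at position $i$ to
$$W_W\,\mathrm{ReLU}(W_Ax^i+W_b)+\sum_j\mathrm{softmax}_j\big(\beta\langle W_Qx^i,W_Kx^j\rangle\big)W_Vx^j$$
and rounds the result to a grid. The prediction $\mathsf T^\gamma$ is $\mathrm{softmax}(E_Ux^M)$ after the last layer, where $\gamma$ is the sequence of weights.

The weights lie on a finite grid. The *description length* of an architecture, or of any finite family of predictors, is the logarithm of its cardinality. *Optimal training* returns a global minimizer $\gamma^*$ of the empirical cross-entropy of the last token on $\tilde K$ independent windows of length $M+1$. This is the only property of dynamic programming that we need.

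**Theorem 3.1.** Let $0<\varepsilon<1$ and $L=L(M+1,\varepsilon)$. There is an architecture, of description length $B$, such that for every source
$$\min_\gamma\mathcal L_M(\mathsf T^\gamma)\le129e^b\varepsilon,\qquad
\mathbb E\,\mathcal L_M(\mathsf T^{\gamma^*})\le129e^b\varepsilon+\frac{2B}{\tilde K}.$$
It can be chosen in either of two ways:

1. It has four layers, and $B\le L\cdot\mathrm{poly}(M,R,\log|S|,\log(1/w_{\min}),1/\varepsilon)$.
2. For fixed $W$, both its depth and $B/L$ are at most $\mathrm{poly}(M,\log(1/\varepsilon))$.

Since $\mathbb E\|P^M-h\|_{\rm TV}\le\sqrt{\mathcal L_M(h)}$, this replaces the sample and architecture terms of Akman et al. (2026), in expectation. By Proposition 2.3, the vocabulary size now enters only polynomially.

## 4. Construction of Hard Sources

### 4.1 Cyclic sources for a general channel

Let $P^*$ be a capacity-achieving input law, and put
$$\ell_z=\frac{W^M(\cdot\mid z)}{\nu^M},\qquad \varepsilon_0=\min_{\xi\in\mathcal P(\Lambda)}\sum_zP^*(z)\|W(\cdot\mid z)-\xi\|_{\rm TV}^2>0 .$$
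Given $I_0\ge0$ and $M\ge3$, let $L=\lceil M(I_0+M\log|S|)\rceil$. Draw $c\in S^{\mathbb Z/L\mathbb Z}$ with independent entries of law $P^*$. Each value of $c$ defines a source $Z_t=c_{J+t}$, where the phase $J$ is uniform.

**Proposition 4.1.** Let $q=\Pr(\ell_X(Y)>ML)$, where $X\sim(P^*)^M$ and $Y\sim W^M(\cdot\mid X)$. Every random predictor $h$ with $I(c;h)\le I_0$ satisfies
$$\mathbb E\,\mathcal L_M(h)\ge\varepsilon_0q-\frac3{\sqrt M},\qquad
\mathbb E D_{\rm KL}(P^M\|h)\ge C-b(1-q)-\frac{1+b}M .$$

### 4.2 Planted sources with geometric memory

We return to the binary symmetric channel. Densities are taken with respect to the uniform law $\mu$. Planting words periodically would leave a phase that the past reveals only slowly. We therefore place them according to a hard-core process of the type introduced by Shearer (1985).

Fix $N\ge3$ and a law $\pi$ on $\{\pm1\}^N$. Mark each integer independently with probability $1/N$. A *rod* is an interval of $N$ integers. It is *active* if its first site is marked and its other sites are not. Active rods are disjoint, and $k$ disjoint rods are all active with probability $\theta^k$, where $\theta=N^{-1}(1-1/N)^{N-1}$.

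Fill the active rods with independent samples from $\pi$, and all other sites with fair signs. The resulting *planted source* is stationary and finitely dependent, hence ergodic.

Let $\varphi$ be the density of $\pi W^N$. For a finite interval $D$, a *packing* is a set of disjoint rods that meet $D$. For such a rod $I$, let $\varphi_I$ be the marginal of $\varphi$ on $I\cap D$.

**Lemma 4.2.** Fix $\alpha\in[1,2]$, and let $\bar\varphi_I$ be the maximum of $|\varphi_I-1|^\alpha$ over the two end tokens of $D$. Suppose that
$$\int\prod_{I\in\mathcal T\cup\mathcal T'}\bar\varphi_I\,d\mu\le\delta^{|\mathcal T|+|\mathcal T'|} \tag{2}$$
for every $D$ and all packings $\mathcal T,\mathcal T'$ with no common rod. Then:

1. Any $k$ consecutive tokens have divergence at most $2kN\delta$ from $\mu$. This also holds conditionally on any event determined by the marks.
2. There is $c_0=c_0(\eta)$ such that, if $N^{c_0}\delta\le1/2$, then $\Delta_m\le(N^{c_0}\delta)^{\lceil(m+2)/N\rceil}$ for all $m\ge0$.

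We apply this with labelled random codewords when $a<a_2$, and with random sums of parities when $a\ge a_2$.

**Proposition 4.3.** Fix $a>0$. There is $c_1=c_1(\eta,a)$ with the following property. For all large $n$, with $\varepsilon=e^{-an}$, there are $L=e^{n(r(a)+o(1))}$ and planted sources indexed by $\sigma\in\{\pm1\}^L$ such that:

1. $\Delta_m\le(n^{c_1}\varepsilon)^{\lceil(m+2)/(n+2)\rceil}$ for all $m\ge0$.
2. Any $k$ consecutive tokens have divergence at most $kn^{c_1}\varepsilon$ from $\mu$.
3. If $\sigma$ is uniform and a random predictor $h$ of context length $M$ satisfies $I(\sigma;h)+M\varepsilon\le L/n^{c_1}$, then $\mathbb E\,\mathcal L(h)\ge\varepsilon e^{-c_1\sqrt n}$.

## 5. Main Results: Limits of Trained Transformers

### 5.1 The Capacity Threshold

**Theorem 5.1.** Fix $W$ and positive integers $X_M$, and put $t_M=(\log X_M-MC)/\sqrt M$. The following are equivalent, where suprema are over all sources.

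- (a) $t_M\to+\infty$.
- (b) Some learner given $X_M$ independent windows has $\sup\mathbb E\,\mathcal L_M(h)\to0$.
- (c) Some families $\mathcal H_M$ of description length at most $X_M$ have $\sup\min_{h\in\mathcal H_M}\mathcal L_M(h)\to0$.
- (d) Some four-layer Transformers of description length at most $X_M$, optimally trained on $X_M$ independent windows, have $\sup\mathbb E\,\mathcal L_M(\mathsf T^{\gamma^*})\to0$.

If $t_M\to-\infty$, every learner given $X_M$ windows has $\sup\mathbb E D_{\rm KL}(P^M\|h)\ge C-o(1)$.

The constant predictor $\nu$ has excess cross-entropy at most $C$ on every source. Below the threshold, the data therefore give no asymptotic gain in the worst case.

### 5.2 The Exact Scaling Law under Geometric Memory

Fix the binary symmetric channel and constants $a,A_0>0$. Let $\mathcal S_a$ be the class of sources with $\Delta_m\le A_0e^{-am}$ for all $m\ge0$. Define
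$$\mathcal R_{\rm data}(K)=\inf_{\rm learners}\ \sup_{\mathcal S_a}\ \mathbb E\,\mathcal L(h),\qquad
\mathcal R_{\rm size}(B)=\inf_{\mathcal H}\ \sup_{\mathcal S_a}\ \min_{h\in\mathcal H}\mathcal L(h).$$
A learner reads independent stretches of tokens, with lengths fixed in advance and summing to at most $K$. One long trajectory is allowed. It outputs a predictor of context length at most $K$, so learning from the context is also allowed. A family $\mathcal H$ has description length and context length at most $B$.

**Theorem 5.2.** As $K,B\to\infty$,
$$\boxed{\ \mathcal R_{\rm data}(K)=K^{-\frac{a}{a+r(a)}+o(1)},\qquad \mathcal R_{\rm size}(B)=B^{-\frac a{r(a)}+o(1)}.\ }$$
Both rates are attained by the Transformers of Theorem 3.1(2), the first by optimal training. They coincide with the lookup-table rates, in which $\log2$ replaces $r(a)$, if and only if $a\ge\log(1/\eta)$.

**Corollary 5.3.** For the binary symmetric channel and $a>0$, the number of independent windows needed to ensure $\mathbb E\,\mathcal L_M\le e^{-aM}$ for all sources is $e^{M(a+r(a)+o(1))}$.

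**Remark 5.4.** The same exponents hold for excess cross-entropy. The lower bounds transfer by Pinsker's inequality. For the upper bounds, clip the output to $[\frac{1-\eta}2,\frac{1+\eta}2]$. This does not increase the loss and gives $D_{\rm KL}\le\frac4{1-\kappa}\|\cdot\|_{\rm TV}^2$.

**Remark 5.5.** The class $\mathcal S_a$ is defined by the memory bound alone, which is how the source enters the error decomposition of Akman et al. (2026). Smaller classes, such as hidden Markov chains of a fixed order, can have faster rates.

## 6. Numerical Illustration

For crossover probability $1/4$, we have $C\approx0.131$ and $(a_1,a_2,a_3)\approx(0.072,0.277,0.693)$. Evaluating the formulas gives:

| $a$ | $r(a)$ | Optimal data exponent | Lookup-table exponent |
|---|---|---|---|
| 0.02 | 0.222 | 0.083 | 0.028 |
| 0.10 | 0.323 | 0.236 | 0.126 |
| 0.20 | 0.423 | 0.321 | 0.224 |
| 0.40 | 0.601 | 0.400 | 0.366 |

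## 7. Conclusion

The exponential cost of context is set by the capacity of the observation channel. For the binary symmetric channel, the trade-off between memory, data and model size is now determined up to subpolynomial factors. The exact scaling law for other channels remains open.

## Appendix A. Proofs of the Results in Section 2

### A.1 Proof of Proposition 2.3

Let $\ell_z=W^n(\cdot\mid z)/\nu^n$ and $F=\exp(nC+b\sqrt{2n\log(1/\varepsilon)})$. Given the input $z$, $\log\ell_z(Y)$ is a sum of independent terms in $[-b,b]$, each of mean at most $C$. Hoeffding's inequality gives $\int\ell_z1_{\{\ell_z>F\}}\,d\nu^n\le\varepsilon$.

Let $\hat\pi$ be the empirical law of $L$ samples from $\pi$, and split each $\ell_z$ according to whether it exceeds $F$. The large parts contribute at most $2\varepsilon$ to the expected $L^1(\nu^n)$ error. The small parts contribute at most $\sqrt{F/L}$, by their variance. Finally, $\mathsf H^2\le\|\cdot\|_1$. ∎

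### A.2 Proof of Proposition 2.4

Write $\ell_z(y)=\prod_i(1+\eta z_iy_i)$, $p=\sum_z\pi(z)\ell_z$ and $\chi_A(z)=\prod_{i\in A}z_i$. Put $L_0=\varepsilon^{-\tau}e^{n\Gamma(\tau)}\ge1$.

**The case $\tau\ge1$.** Let $\lambda=1/\tau$ and $\alpha=1+\lambda$. There is $\eta'\in(\eta,1)$ with
$$(1\pm\eta)^\alpha=e^{\Phi(\lambda)}(1\pm\eta'). \tag{3}$$
Let $g$ be the output density of $\pi$ at correlation $\eta'$. Let $U$ be the noise operator of correlation $\sqrt{\eta/\eta'}$. It is a self-adjoint Markov operator, and $p=U^2g$. Jensen's inequality, used twice, gives
$$\int g\,p^{-\lambda}d\mu\le\int g\,U\big[(Ug)^{-\lambda}\big]d\mu=\int(Ug)^{1-\lambda}d\mu\le1. \tag{4}$$

Let $\hat p$ be the average of $\ell_z$ over $L=\lceil L_0\rceil$ samples from $\pi$. For independent centered variables and $1\le\alpha\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_j|^\alpha\le2\sum\mathbb E|X_j|^\alpha$. Also $(\sqrt x-1)^2\le|x-1|^\alpha$, and $\mathbb E|X-1|^\alpha\le2\mathbb EX^\alpha$ for nonnegative $X$ of mean one. Applying these to $\ell_z/p$ and using (3) and (4),
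$$\mathbb E\,\mathsf H^2(p,\hat p)\le4L^{-\lambda}\int p^{-\lambda}\sum_z\pi(z)\ell_z^\alpha\,d\mu\le4L^{-\lambda}e^{n\Phi(\lambda)}\le4\varepsilon .$$

**The case $\tau\le1$.** We proceed in three steps.

*Step 1: comparison with erasures.* Define $\mathcal B:L^2(\pi)\to L^2(\mu/p)$ by $\mathcal Bg=\sum_z\pi(z)g(z)\ell_z$, so that $\|\mathcal Bg\|^2=\mathbb E[\mathbb E(g(Z)\mid Y)^2]$. Let $\mathsf E_A$ denote conditional expectation given $Z_A$, and let $A$ contain each coordinate independently with probability $\kappa$. We claim that
$$\mathcal B^*\mathcal B\preceq\mathbb E_A[\mathsf E_A]. \tag{5}$$
This is the standard less-noisy comparison (Polyanskiy and Wu, 2017), and we include the proof.

For a single sign $Z_i$ of mean $m$,
$$\mathrm{Var}\,\mathbb E(Z_i\mid Y_i)=\frac{\kappa(1-m^2)^2}{1-\kappa m^2}\le\kappa(1-m^2).$$
The right side is the corresponding variance when $Z_i$ is revealed with probability $\kappa$. Conditionally on the observations of the other coordinates, the mean of $g$ given $Z_i$ is affine in $Z_i$. Replacing the observations by erasure observations one at a time therefore proves (5).

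*Step 2: a subspace close to the words.* Call $T\subseteq[n]$ *low* if $\kappa^{|T|}>\varepsilon$, and *high* otherwise. Since $\sum_T(\kappa^{|T|}/\varepsilon)^\tau=L_0$, there are at most $L_0$ low sets, and $\sum_{T\text{ high}}\kappa^{|T|}\le\varepsilon L_0$.

Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the span of the low $\chi_T$. The range $E$ of $\mathcal B\Pi$ has dimension $d\le L_0$. The range of $\mathsf E_A$ is spanned by the $\chi_T$ with $T\subseteq A$, so $\mathrm{tr}((\mathrm{Id}-\Pi)\mathsf E_A)$ is at most the number of high subsets of $A$. Let $u_z$ be the component of $\ell_z$ orthogonal to $E$. Then (5) gives
$$\sum_z\pi(z)\|u_z\|^2\le\|\mathcal B(\mathrm{Id}-\Pi)\|_{\rm HS}^2\le\sum_{T\text{ high}}\kappa^{|T|}\le\varepsilon L_0 .$$

*Step 3: sparsification.* We match the component in $E$ exactly, in the spirit of Makovoz (1996), and enforce sparsity with the concave penalty of Zhang (2010). Put
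$$\rho_z=(\|u_z\|^2+\varepsilon L_0)^{1/2},\qquad m_0=\sum_z\pi(z)\rho_z\le\sqrt{2\varepsilon L_0},\qquad t=m_0/L_0 .$$
Consider the probability vectors $\hat\pi$ with $\sum\hat\pi(z)\rho_z=m_0$ and $\sum(\hat\pi-\pi)(z)\ell_z\perp E$. Including normalization, these are $d+2$ linear constraints. Among them, minimize
$$\Big\|\sum_z(\hat\pi-\pi)(z)u_z\Big\|^2+\sum_z\Big[2t^2-2\big(t-\rho_z\hat\pi(z)\big)_+^2\Big].$$
The penalty is nonnegative, and the value at $\pi$ is at most $4tm_0\le8\varepsilon$. The first term equals $\chi^2(\hat\pi W^n\|\pi W^n)$, so the minimizer has $\mathsf H^2\le8\varepsilon$.

At most $L_0$ atoms have $\rho_z\hat\pi(z)\ge t$. Let $\mathcal I$ be the set of remaining atoms. Small perturbations $\xi_z/\rho_z$ on $\mathcal I$ are feasible for $\xi$ in a subspace of dimension at least $|\mathcal I|-d-2$. On that subspace, second-order optimality gives $\|\sum\xi_zu_z/\rho_z\|^2\ge2\|\xi\|^2$. This quadratic form has trace at most $|\mathcal I|$. Hence $2(|\mathcal I|-d-2)\le|\mathcal I|$, and there are at most $L_0+2d+4\le7L_0$ atoms in all. ∎

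### A.3 Proof of Lemma 2.5

Strict convexity of $\Phi$ and $\Phi(0)=0$ give $a_1>0$. Clearly $a_2<a_3$. Expanding in $\eta$,
$$\frac{1+\kappa}\kappa(a_2-a_1)=\frac{1+\kappa}\kappa\log(1+\kappa)-\log\kappa-\frac32+\sum_{j\ge2}\frac{\kappa^{j-1}}{2j(2j-1)(j-1)} .$$
This tends to zero as $\kappa\uparrow1$. Its derivative is at most $-\kappa^{-2}\log(1+\kappa)+\log2-\frac12<0$. Thus $a_1<a_2$.

Both branches of $\Gamma$ are convex. Its slopes at $0$, $1-$, $1+$ and $\infty$ are $-a_3$, $-a_2$, $-a_1$ and $0$. So $\Gamma$ is convex, and the formula follows by solving $-a\in\partial\Gamma(\tau)$, with $\tau=0$ when $a\ge a_3$. The function $r$ is concave and finite, hence continuous. ∎

## Appendix B. Proof of Theorem 3.1

*Step 1: the target.* Approximate the law of $Z_{1:M+1}$ by $\hat\pi=\sum_{j\le L}\hat\pi_j\delta_{z^j}$ as in Definition 2.2. Let $\hat P$ be the induced conditional law of the last token. The triangle inequality and contraction under marginalization give $\mathbb E\,\mathsf H^2(P^M,\hat P)\le32\varepsilon$. Both laws are mixtures of rows of $W$, so $D_{\rm KL}\le\chi^2\le4e^b\mathsf H^2$. Therefore
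$$\mathbb E D_{\rm KL}(P^M\|\hat P)\le128e^b\varepsilon .$$

*Step 2: the network.* Put $J=\lceil(M+5)/\varepsilon\rceil$ and $F=\lceil LJw_{\min}^{-M-1}\rceil$. Embed the position and the token as one-hot vectors. ReLU units carry the position through every layer, and $W_V=0$ except in layer 2.

- **Layer 1** forms the one-hot vector of the pair (position, token), using $\mathrm{ReLU}(x+x'-1)$.
- **Layer 2** has $W_Q=0$, so attention is uniform. Its value matrix is $M$ times the projection onto the pair coordinates. Every position now holds the indicator vector of the whole window $y$.
- **Layer 3** uses the integer scores $u_j=\sum_{i\le M}\lceil-J\log W(y_i\mid z_i^j)\rceil$, which are linear in that vector. Let $\mathcal U$ be the set of possible scores. For integers $x$, we have $1_{\{x=0\}}=\mathrm{ReLU}(x+1)-2\,\mathrm{ReLU}(x)+\mathrm{ReLU}(x-1)$. So $3L|\mathcal U|$ hidden units compute
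$$N_v=\sum_j\sum_{u\in\mathcal U}\big\lceil F\hat\pi_jW(v\mid z^j_{M+1})e^{-u/J}\big\rceil1_{\{u_j=u\}},\qquad v\in\Lambda .$$
- **Layer 4** computes $\lfloor J\log N_v\rfloor=\sum_{1\le k\le J\log(2F)}1_{\{N_v\ge\lceil e^{k/J}\rceil\}}$, with two units per indicator. The unembedding divides by $J$.

Let $N_v^\circ=F\,(\hat\pi W^{M+1})(y,v)$, which lies in $[LJ,F]$. Then $e^{-M/J}N_v^\circ\le N_v\le(1+1/J)N_v^\circ$. The output $h^\circ$ therefore satisfies $h^\circ\ge e^{-\varepsilon}\hat P$. This remains true if layer 4 returns any integer within $2$ of $J\log N_v$. Hence
$$\mathbb E D_{\rm KL}(P^M\|h^\circ)\le129e^b\varepsilon. \tag{6}$$

*Step 3: the size.* All states are integers and all weights lie in $J^{-1}\mathbb Z$, so on these grids no rounding occurs. A measure quantizer whose grid contains $1/M$ also acts trivially. Since $L\le|S|^{M+1}$, all numbers have polynomially many digits. The embedding dimension is $O(MR)$, and $|\mathcal U|\le M(J\log(1/w_{\min})+1)+1$. This proves the first size bound.

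For the second, counting joint types gives $|\mathcal U|\le(M+1)^{R|S|}$. Replace layer 4 as follows. Extract the binary digits of $N_v$ by repeated thresholding and subtraction. Then evaluate a Boolean circuit, of size polynomial in $\log F$, that approximates $J\log N_v$ within $2$. Such a circuit exists because logarithms are computable in polynomial time. Each gate takes one layer, since $\mathrm{NAND}(x,x')=1-\mathrm{ReLU}(x+x'-1)$.

*Step 4: training.* We use the likelihood argument of Barron and Cover (1991). For a predictor $h$, let $\mathrm{LR}(h)$ be the product of $h/P^M$ over the training pairs, and put $d(h)=\mathbb E\,\mathsf H^2(P^M,h)$. Then
$$\mathbb E\sqrt{\mathrm{LR}(h)}=(1-d(h)/2)^{\tilde K}\le e^{-\tilde Kd(h)/2}.$$
Summing over the $e^B$ weight sequences and applying Jensen's inequality,
$$\mathbb E\big[\log\mathrm{LR}(\mathsf T^{\gamma^*})+\tilde K\,d(\mathsf T^{\gamma^*})\big]\le2B .$$
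Optimality gives $\mathrm{LR}(\mathsf T^{\gamma^*})\ge\mathrm{LR}(h^\circ)$. The theorem follows from (6) and $\|\cdot\|_{\rm TV}^2\le\mathsf H^2\le D_{\rm KL}$. ∎

## Appendix C. Proofs of the Results in Section 4

### C.1 Auxiliary Results

We repeatedly use the following *forest rule*. Place independent variables on the vertices of a forest. Give each edge a factor that has mean one in either argument when the other is fixed. Then the product of the factors has mean one, as one sees by removing leaves.

**Lemma C.1.** Let $v_j=v_j'+v_j''$, $j\le L$, be vectors in a Hilbert space, and put $V'u=\sum_ju_jv_j'$. Let $\sigma$ be uniform on $\{\pm1\}^L$, and let $\hat f$ be a function of an observation $O$. Then
$$\Big(\mathbb E\Big\|\sum_j\sigma_jv_j-\hat f\Big\|^2\Big)^{1/2}\ge\Big(\sum_j\|v_j\|^2\Big)^{1/2}-\Big(\sum_j\|v_j''\|^2\Big)^{1/2}-\|V'\|\sqrt{2I(\sigma;O)} .$$

*Proof.* The best estimate is $\sum\bar\sigma_jv_j$, where $\bar\sigma=\mathbb E(\sigma\mid O)$. Jensen's inequality gives $\mathbb E\|\sum\bar\sigma_jv_j''\|^2\le\sum\|v_j''\|^2$. Pinsker's inequality and independence give $\mathbb E\|\bar\sigma\|^2\le2\sum_jI(\sigma_j;O)\le2I(\sigma;O)$. Now apply the triangle inequality. ∎

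### C.2 Proof of Proposition 4.1

Put $X=Z_{1:M}$, $X'=Z_{M+1}$ and $Y=Y_{1:M}$. By independence, $I(c;h)=\sum_jI(c_j;h,c_{1:j-1})$. Average over $J$, and bound each of the $M$ positions that wrap around by $\log|S|$. This gives
$$I(X';h,X,Y)\le(I_0+M\log|S|)/L\le1/M. \tag{7}$$

Consider a wrong phase $J+s$, with $0<|s|\le L/2$. Its likelihood ratio against $\nu^M$, averaged over the channel noise, is $\prod_{i\le M}k(c_{J+i},c_{J+i+s})$, where $k(z,z')=\sum_vW(v\mid z)W(v\mid z')/\nu(v)$. Since $L\ge2M$, these pairs form a forest, and the product has mean one.

Let $\omega$ be the posterior mass of the wrong phases given $(c,Y)$, and let $G=\{\ell_X(Y)>ML\}$. It follows that $\mathbb E[\omega1_G]\le1/M$. Moreover, $\|P^M-W(\cdot\mid X')\|_{\rm TV}\le\omega$. By (7) and Pinsker's inequality,
$$\mathbb E\,\mathcal L_M(h)\ge\mathbb E\big[1_G\|W(\cdot\mid X')-h(Y)\|_{\rm TV}^2\big]-\frac2M\ge\varepsilon_0q-\frac1{\sqrt{2M}}-\frac2M .$$

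By (7), the cross-entropy of $h$ is at least $H(\nu)-1/M$. That of $P^M$ is $H(\nu)-C+\mathbb E D_{\rm KL}(W(\cdot\mid X')\|P^M)$. By convexity, the last term is at most $b\,\mathbb E\omega\le b(1-q+1/M)$. ∎

### C.3 Proof of Lemma 4.2

*Step 1: divergence.* Since $\varphi\le2^N$, we have $\varphi\log\varphi-\varphi+1\le2N|\varphi-1|^\alpha$. Condition (2) for one rod gives $\int\varphi\log\varphi\,d\mu\le2N\delta$. Given the marks, the divergence is additive over active rods, and at most $k$ of them meet $k$ consecutive sites. Convexity proves the first claim.

In particular, the entropy rate is at least $\log2-2N\delta$, so $\Delta_m\le2N\delta$. This settles $m\le N-2$.

*Step 2: reduction to a determinant.* We have $\Delta_m=\sum_{k\ge m}\iota_k$, where $\iota_k=I(Y_0;Y_{k+1}\mid Y_{1:k})$. Fix $k\ge N-1$, and put $D=[0,k+1]$ and $j=\lceil(k+2)/N\rceil$.

Let $p$ be the density of $Y_D$, and write $p_{uv}=p(u,y_{1:k},v)$. These four numbers agree within a factor $e^{2b}$. Bounding the mutual information of a $2\times2$ table by its $\chi^2$ statistic gives
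$$\iota_k\le O_\eta(1)\int\frac{(p_{++}p_{--}-p_{+-}p_{-+})^2}{p^3}\,d\mu. \tag{8}$$

*Step 3: cancellation.* Given the marks, the density is the product of $1+(\varphi_I-1)$ over the active rods. Expanding and averaging,
$$p=\sum_{\mathcal T}x_{\mathcal T},\qquad x_{\mathcal T}=\prod_{I\in\mathcal T}x_I,\qquad x_I=\theta(\varphi_I-1),$$
where $\mathcal T$ ranges over packings. The determinant in (8) is thus
$$\sum_{\mathcal T,\mathcal T'}\big(x_{\mathcal T}^{++}x_{\mathcal T'}^{--}-x_{\mathcal T}^{+-}x_{\mathcal T'}^{-+}\big),$$
with superscripts indicating the end tokens.

A *cut* of $(\mathcal T,\mathcal T')$ is an index $0\le i\le k$ such that no rod of either packing contains both $i$ and $i+1$. If there is a cut, exchange the rods to the right of the first one, as in the path-switching argument of Gessel and Viennot (1985). This involution matches the positive term of each pair with the negative term of its image. Only pairs without a cut remain.

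The rods of such a pair cover $D$, so there are at least $j$ of them. The two packings have no common rod, because $|D|>N$ and one end of a common rod would give a cut. There are at most $(N+1)^{j+1}$ packings, since any $N$ consecutive sites contain at most one starting point.

*Step 4: the denominator.* Fix a packing $\mathcal J$. Suppose that the marked sites in $[-N+1,k+N]$ are exactly its starting points. Then the active rods meeting $D$ are exactly those of $\mathcal J$. This event has probability at least $4^{-j-2}\theta^{|\mathcal J|}$, so $p\ge4^{-j-2}\prod_{I\in\mathcal J}\theta\varphi_I$.

Take $\mathcal J=\{I\in\mathcal T:x_I>1\}$. Since $x_I>-1$, every packing satisfies
$$p\ge4^{-j-2}\prod_{I\in\mathcal T}\max(1,|x_I|).$$
Apply this to $\mathcal T$, to $\mathcal T'$ and to the empty packing, and use $x^2/\max(1,|x|)\le|x|^\alpha$. Each remaining term of the determinant, squared and divided by $p^3$, is at most $e^{O_\eta(j)}\prod_{I\in\mathcal T\cup\mathcal T'}\bar\varphi_I$.

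The Cauchy–Schwarz inequality and (2) now give $\iota_k\le(N^{O_\eta(1)}\delta)^j$. Each value of $j$ occurs for at most $N$ values of $k$, so summing over $k\ge m$ proves the second claim. ∎

### C.4 Proof of Proposition 4.3

Implicit constants depend only on $\eta$ and $a$.

*Step 1: the planted law.* Let $N=n+2$. In each of three cases, the density $\varphi$ has the form
$$\varphi(u,y,v)=\varphi^0(y)+\kappa uv\,f_\sigma(y),\qquad f_\sigma=\sum_{j\le L}\sigma_jv_j,\qquad y\in\{\pm1\}^n. \tag{9}$$
Call $\sigma$ *regular* if $|f_\sigma|\le n(\sum_jv_j^2)^{1/2}$ everywhere. By Hoeffding's inequality, the irregular fraction is at most $2^{n+1}e^{-n^2/2}$. We assign to each irregular $\sigma$ the source of one fixed regular vector.

- **Case 1 ($a\le a_1$) and Case 2 ($a_1<a<a_2$).** Take $\lambda$ from Lemma 2.5 in Case 1, and $\lambda=1$ in Case 2. Put $\alpha=1+\lambda$ and $L=\lceil e^{nr(a)}\rceil$, so that $\varepsilon/2\le L^{-\lambda}e^{n\Phi(\lambda)}\le\varepsilon$. Draw independent uniform words $c_1,\dots,c_L\in\{\pm1\}^n$, and write $\ell_j=\ell_{c_j}$. Let $\pi$ be the law of $(\xi,c_J,\xi\sigma_J)$, for a fair sign $\xi$ and an independent uniform index $J$. Then (9) holds with $v_j=\ell_j/L$ and $\varphi^0=\sum_jv_j$.
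- **Case 3 ($a\ge a_2$).** Let $k=\lfloor n\min\{a/\log(1/\kappa),1/2\}\rfloor$ and $L=\binom nk$. Enumerate the $k$-subsets of $[n]$ as $A_j$, and put $v_j=\sqrt\varepsilon\,\chi_{A_j}/(n\sqrt L)$. For regular $\sigma$ we have $|f_\sigma|\le\sqrt\varepsilon\le\eta^k$. Let $\pi$ have density $1+\xi\xi'\eta^{-k}f_\sigma(x)$ at $(\xi,x,\xi')$. Then (9) holds with $\varphi^0=1$.

Every property of the codebook established below has probability $1-o(1)$. We fix a codebook that has them all.

In Case 3, (2) holds with $\alpha=2$ and $\delta=\varepsilon$. Steps 2 and 3 prove (2) in Cases 1 and 2.

*Step 2: one rod.* For an interval $A\subseteq[n]$, let $\ell_{j,A}$ and $\varphi_A^0$ be the marginals on $A$. Let $\varphi'_A$ be $\varphi^0_A$ with $\eta$ replaced by the $\eta'$ of (3). Fix $A$ and $y$, and put $X_j=\ell_{j,A}(y)/(L\varepsilon^{1/\alpha})$. These variables are independent, with $\sum X_j^\alpha\le\varphi_A'(y)$ and $\sum\mathbb EX_j^\alpha\le1$.

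The variables $X_j1_{\{X_j\le1\}}$ have total variance at most one. By Bernstein's inequality, their sum is within $n^2$ of its mean, except with probability $2e^{-n^2}$. The variables $X_j1_{\{X_j>1\}}$ have total mean at most one. Fewer than $n^2$ of them are nonzero, except with probability $1/(n^2)!$. A union bound gives, for all $A$ and $y$,
$$|\varphi_A^0-1|\le\varepsilon^{1/\alpha}\big(n^2+1+n^2(\varphi_A')^{1/\alpha}\big).$$
Since $\alpha\le2$, regularity also gives $|f_\sigma|^\alpha\le n^2\varepsilon\varphi'_{[n]}$.

The second term of (9) disappears from $\varphi_I$ unless $I\subseteq D$. Write $\varphi_I'$ for $\varphi'_A$, where $A$ is the part of the codeword visible in $D$. Changing two tokens changes $\varphi_I'$ by a bounded factor, so
$$\bar\varphi_I\le n^{O(1)}\varepsilon\,(1+\varphi_I'). \tag{10}$$

*Step 3: many rods.* Take two packings with no common rod and $k\ge1$ rods in total, ordered by starting point. Each site lies in at most two rods, so only consecutive rods overlap. Hence
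$$\int\prod_I\varphi_I'\,d\mu=L^{-k}\sum_{j_1,\dots,j_k}\prod_{i<k}\psi_{e_i}(j_i,j_{i+1}), \tag{11}$$
where
$$\psi_{(s,A)}(j,j')=\prod_{t\in A}\big(1+\eta'^2c_{j,t+s}\,c_{j',t}\big).$$
The label $e=(s,A)$ consists of a shift $1\le s\le n$ and a possibly empty interval $A\subseteq[n-s]$. There are at most $n^3$ labels.

One codebook must control (11) for all $k$ at once, including terms with repeated indices. Give the labelled edge $j\to j'$ the weight $\psi_e(j,j')/(n^4L)$. Along a simple directed path or cycle, each variable $c_{j,t}$ is joined to at most one variable of smaller position and at most one of larger position. The factors therefore form a forest, and their product has mean one.

Consequently, the expected total weight of rooted simple cycles, including loops, is at most $\sum_{l\ge1}n^{-l}$. That of simple paths, including trivial ones, is at most $2L$. With probability $1-o(1)$, the two totals are at most $1/2$ and $nL$.

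Erase the cycles of a walk in chronological order. The walk is recovered from the remaining simple path, the ordered list of erased cycles, and the set of times at which they closed. So all walks with $k-1$ edges have total weight at most $2^{k-1}\cdot nL\cdot2$, and (11) is at most $n^{5k}$.

Expanding the product of the bounds (10) proves (2) with $\delta=n^{O(1)}\varepsilon$. Lemma 4.2 now gives claims 1 and 2 in all three cases.

*Step 4: the signs are hard to estimate.* Let $p$ be the density of $Y_{1:n}$, which does not depend on $\sigma$. We find a set $G$, a number $\mathcal E\ge\varepsilon e^{-O(\sqrt n)}$ and splittings $v_j=v_j'+v_j''$ such that $p\le e^{5\sqrt n}$ on $G$ and, in $L^2(G,\mu)$,
$$\sum_j\|v_j\|^2\ge\mathcal E/2,\qquad\sum_j\|v_j''\|^2=o(\mathcal E),\qquad\|V'\|^2\le n^2\mathcal E/L. \tag{12}$$
In Case 3, $p=1$ and the $v_j$ are orthogonal. Take $G=\{\pm1\}^n$, $v_j''=0$ and $\mathcal E=\varepsilon/n^2$.

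In the other cases, put
$$\Sigma_j=\begin{cases}\{e^{\sqrt n}\le v_j\le e^{2\sqrt n}\}&\text{in Case 1},\\ \{v_j\le1\}&\text{in Case 2},\end{cases}\qquad \mathcal E=L\int_{\Sigma_j}v_j^2\,d\mu .$$
The number $\mathcal E$ depends neither on $j$ nor on the codebook. Under the density $e^{-n\Phi(\lambda)}\ell_j^\alpha$, the variable $\log\ell_j$ is a sum of $n$ nondegenerate i.i.d. terms of mean $\Phi'(\lambda)$. In Case 1 this mean is $r(a)$, and the central limit theorem gives $\mathcal E=\varepsilon e^{O(\sqrt n)}$. In Case 2 it is smaller than $r(a)$, and the law of large numbers gives $\mathcal E\sim(1+\kappa)^n/L\sim\varepsilon$.

With $D=[1,n]$, let $G_j$ be the set of $y\in\Sigma_j$ for which
$$\sum_{j'\ne j}v_{j'}(y)+\sum_{I\ne[0,n+1]}\varphi_I(y)\le n^2, \tag{13}$$
where $I$ ranges over rods meeting $D$. Put $G=\bigcup_jG_j$. At most two active rods meet $D$, so $p\le(e^{2\sqrt n}+n^2)^2\le e^{5\sqrt n}$ on $G$.

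Draw the codebook, and then draw $y$ with density proportional to $v_j^21_{\Sigma_j}$. The vector $(y_tc_{j,t})_t$ is independent of the codebook. Conditioning on it and using the forest rule, the left side of (13) has mean at most $2n+1$. Thus $y\notin G_j$ has probability $O(1/n)$. Averaging over $j$ and applying Markov's inequality proves the first part of (12).

In Case 1 the sets $G_j$ are disjoint for large $n$. Take $v_j'=v_j1_{G_j}$. Then $\|V'\|^2\le\mathcal E/L$, and (13) gives $\sum\|v_j''\|^2\le n^4e^{-2\sqrt n}\mathcal E$.

In Case 2, expand $v_j=L^{-1}\sum_A\eta^{|A|}\chi_A(c_j)\chi_A$. Let $v_j'$ collect the terms with $|A|\ge k_0:=n\kappa/(1+\kappa)-n^{2/3}$. Restriction to $G$ only decreases norms, so we work on the whole cube. The law of large numbers gives $\sum\|v_j''\|^2=o((1+\kappa)^n/L)$.

Each operator $v_j'\otimes v_j'$ has norm at most $\varepsilon/L$. Their expected sum has norm at most $\kappa^{k_0}/L$, which is at most $\varepsilon/L$ for large $n$ because $a<a_2$. For independent positive semidefinite $d\times d$ matrices of norm at most $s$, Tropp (2015, Theorem 5.1.1) gives
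$$\mathbb E\Big\|\sum X_j\Big\|\le(e-1)\Big\|\sum\mathbb EX_j\Big\|+s\log d .$$
Hence $\mathbb E\|V'\|^2=O(n\varepsilon/L)$, and Markov's inequality completes (12).

By Lemma C.1, every estimate $\hat f$ based on an observation $O$ with $I(\sigma;O)\le L/n^3$ satisfies
$$\mathbb E\int_G(f_\sigma-\hat f)^2d\mu\ge\mathcal E/4. \tag{14}$$

*Step 5: from prediction to estimation.* Pad the context of $h$ to length at least $n+1$, and let it predict $Y_{n+1}$. Write the context as $(U,Y_0,Y_{1:n})$. Only the rod $[0,n+1]$ carries dependence on $\sigma$ into the law of $Y_{0:n+1}$. For regular $\sigma$, (9) gives
$$P^{n+1}(+\mid+,y)=P_0(y)+\frac{\theta\kappa f_\sigma(y)}{2p(+,y)} .$$
Here $P_0$ and the density $p(+,y)\le2p(y)$ of $Y_{0:n}$ do not depend on $\sigma$.

With probability at least $1/16$, no site of $[-N+1,n]$ is marked in the test sequence. Condition on this event. Then $Y_{0:n}$ is uniform and independent of $(\sigma,h,U)$. Put $O=(h,U)$ and
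$$\hat f(y)=\frac{2p(+,y)}{\theta\kappa}\big[h(+\mid U,+,y)-P_0(y)\big].$$
The variables $h$ and $U$ are independent given $\sigma$. By Lemma 4.2(1),
$$I(\sigma;O)\le I(\sigma;h)+Mn^{O(1)}\varepsilon\le L/n^3$$
when $c_1$ is large enough. So (14) applies.

Both $f_\sigma$ and $\hat f$ are bounded by $e^{O(n)}$, so irregular $\sigma$ contribute at most $e^{-n^2/2+O(n)}$ to (14). Since $p\le e^{5\sqrt n}$ on $G$ and $\theta\ge1/(eN)$, we obtain
$$\mathbb E\|P^{n+1}-h\|_{\rm TV}^2\ge\varepsilon e^{-O(\sqrt n)} .$$
Finally, claim 1 gives $\mathbb E\|P^\infty-P^{n+1}\|_{\rm TV}^2\le\Delta_{n+1}/2\le n^{O(1)}\varepsilon^2$. The triangle inequality proves claim 3. ∎

## Appendix D. Proofs of the Results in Section 5

### D.1 Proof of Theorem 5.1

Assume (a), and take $\log(1/\varepsilon)=\min\{t_M,\log M\}$. Proposition 2.3 and Theorem 3.1(1) give $\log B\le MC+O(\sqrt{Mt_M}+\log M)$. Hence $B/X_M\to0$, which proves (d). Statement (d) implies (b) and (c).

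Suppose that $t_M$ is bounded above along a subsequence. Apply Proposition 4.1 with $I_0=X_M(M+1)\log R$, to the learner's output or to the best member of $\mathcal H_M$. In both cases $I(c;h)\le I_0$. Moreover, $\log(ML)\le MC+t_M\sqrt M+O(\log M)$.

The variable $\log\ell_X(Y)$ is a sum of $M$ i.i.d. terms of mean $C$. Their variance is positive, since otherwise $W(\cdot\mid z)=e^C\nu$ for some $z$, which forces $C=0$. By the central limit theorem, $q$ stays bounded away from zero along the subsequence. So (b) and (c) fail. If $t_M\to-\infty$, then $q\to1$, which gives the last assertion. ∎

### D.2 Proof of Theorem 5.2

*Upper bounds.* Take $\varepsilon=e^{-aM}$. Proposition 2.4 and Theorem 3.1(2) give an architecture of description length at most $e^{M(r(a)+o(1))}$. By (1), it contains a predictor of loss $O(\varepsilon)$ for each source in $\mathcal S_a$. Optimal training on $e^{M(a+r(a)+o(1))}$ windows attains expected loss $O(\varepsilon)$. Choose $M$ as large as the budget allows.

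*Lower bounds.* Fix $a'>a$ and $0<\zeta<r(a')$, and use the sources of Proposition 4.3 for $a'$. For large $n$,
$$n^{c_1}e^{-a'n}\le\min(A_0,1)\,e^{-a(n+2)},$$
so claim 1 places all of them in $\mathcal S_a$.

By claim 2, a learner with $K$ tokens has $I(\sigma;h)\le Kn^{c_1}e^{-a'n}$. Claim 3 therefore applies with $n=\lceil\log K/(a'+r(a')-\zeta)\rceil$.

For a family $\mathcal H$, let $h$ be its best member for the source $\sigma$. Then $I(\sigma;h)\le B$, and claim 3 applies with $n=\lceil\log B/(r(a')-\zeta)\rceil$.

In both cases the loss is at least $e^{-a'n-O(\sqrt n)}$. Let $\zeta\downarrow0$ and $a'\downarrow a$, using the continuity of $r$. The last assertion follows from Lemma 2.5. ∎

### D.3 Proof of Corollary 5.3

Proposition 2.4 and Theorem 3.1(2) give the upper bound. For the lower bound, apply Proposition 4.3 with $0<a'<a$ and $n=M-1$. Fix $\zeta>0$. With at most $e^{M(a'+r(a')-\zeta)}$ windows, claims 2 and 3 give $\mathbb E\,\mathcal L(h)\ge e^{-a'M-O(\sqrt M)}$. Claim 1 gives $\Delta_M\le M^{O(1)}e^{-2a'M}$. By (1), $\mathbb E\,\mathcal L_M(h)>e^{-aM}$ for large $M$. Let $a'\uparrow a$ and $\zeta\downarrow0$. ∎
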